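# The Exact Frontier of Unanimous Composition for Probabilistic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Kondor and Ngo showed that, on three or more outcomes, some distributions are logarithmic pools of subagents who all gain expected log score by pooling. We determine exactly which distributions have this property. The criterion is the sign of an explicit optimization over three real variables, whatever the number of outcomes, and two subagents always suffice. For prescribed pooling weights we find a sharp threshold: the largest surprisal must exceed the entropy by more than a constant that depends only on the smallest weight. This constant is two nats for two equal partners and tends to one nat as the smallest weight vanishes. On $m$ outcomes, exceeding it by a fixed margin is also sufficient, outside a ball of radius $O(m^{-1/2})$ around the uniform distribution. Finally, all but an exponentially small fraction of the simplex decomposes for every choice of weights, into subagents arbitrarily close to their parent.

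## 1 Introduction

Consider a language model about to emit a token. Its logits can be written in many ways as a weighted average of other logit vectors. Each such expression presents the model as a coalition of subagents, and we may ask whether every member would rather follow the coalition than act alone.

Lee, Kondor and Ngo (2025) made this question precise. They identify an agent with a distribution over outcomes and take the logarithm of that distribution as its welfare. Their possibility frontier says that a strict gain for everyone is impossible under linear pooling and on two outcomes, but can occur under logarithmic pooling on three or more outcomes. Their examples have pools close to a point mass. They also prove that the set $\mathcal U_{\rm strict}$ of such pools is open and omits the uniform distribution.

These results do not tell us whether a *given* distribution belongs to $\mathcal U_{\rm strict}$, or how many subagents it needs. We answer both questions for every positive distribution on a finite set. Related work is discussed in Appendix A, and the proofs are in Appendices B–E.

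### 1.1 Summary of Contributions

In centered logit coordinates, a subagent gains exactly when $\sum_o v_oe^{v_o}<0$. The function $ze^z$ has its minimum at $-1$ and its inflection at $-2$, and these two points produce the thresholds of one and two nats.

- **Exact frontier:** We give a necessary and sufficient condition for membership in $\mathcal U_{\rm strict}$ and show that two subagents suffice (Theorem 4).
- **Sharp thresholds:** For every weight vector, we find the infimum of the largest excess surprisal among unanimous pools, with a matching sufficient condition on large outcome spaces (Theorem 6, Corollary 7).
- **Small tilts:** Apart from two equality cases, we determine when near-duplicates of the parent can all gain (Theorem 9).
- **Typicality:** The existence theorem of Lee, Kondor and Ngo holds with the pool prescribed to be any distribution that has two probabilities below $1/(e^2m)$ (Corollary 10).

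## 2 Modeling Setup

The outcome space is $\mathcal O=\{1,\dots,m\}$ with $m\ge2$. All distributions are strictly positive, and logarithms are natural. A *weight vector* $\beta$ has $n\ge2$ positive entries summing to one. The *$\beta$-pool* of $P_1,\dots,P_n$ is the distribution proportional to $\prod_iP_i^{\beta_i}$.

**Definition 1 (Strict unanimity; Lee, Kondor and Ngo).** The welfare gap of an agent $R$ at $P$ is
$$\Delta_R(P)=\mathbb E_P[\log R]-\mathbb E_R[\log R].$$
We write $P\in\mathcal U_\beta$ if $P$ is the $\beta$-pool of agents $P_i$ with $\Delta_{P_i}(P)>0$ for all $i$, and call these agents *witnesses*. Then $\mathcal U_{\rm strict}=\bigcup_\beta\mathcal U_\beta$.

Witnesses can always be made pairwise distinct by an arbitrarily small perturbation (Lemma 11). Our criteria compare the surprisal of each outcome with the Shannon entropy $H(P)$.

**Definition 2 (Excess surprisal).** For $o\in\mathcal O$ and $f\in\mathbb R^m$, put
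$$x_o=-\log P(o)-H(P),\qquad p_o=e^{-x_o}=e^{H(P)}P(o),\qquad \langle f\rangle=\sum_op_of_o.$$
We label the outcomes so that $x_1\ge x_2\ge\dots\ge x_m$.

Thus outcome $1$ is a rarest outcome, $\langle x\rangle=0$, and $x=0$ exactly when $P$ is uniform. Products of vectors are taken coordinatewise.

## 3 The Exact Frontier of Compositional Agency

Definition 1 involves a nonconvex search over arbitrarily many distributions. We replace it with a search over one real number. Let $W_0$ be the principal branch of the Lambert function, and set
$$\Lambda(q)=\max_{z\ge-2}\,(qz-ze^z)=\begin{cases}(W_0(eq)-1)^2\,e^{W_0(eq)-1},&q\ge-e^{-2},\\[2pt] 2e^{-2}-2q,&q<-e^{-2}.\end{cases}$$

**Definition 3 (Unanimity index).**
$$\Gamma(P)=\inf_{t\in\mathbb R}\ \sup_{a\ge1,\ b\ge0}\Big\{te^t-p_1(a-bx_1)\,t+b\langle x^2\rangle-\sum_{o=2}^m\Lambda\big(p_o(a-bx_o)\big)\Big\}.$$

The inner problem is a concave maximization in two variables, and its objective has $O(m)$ terms.

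**Theorem 4 (Exact frontier).** *For every distribution $P$, the following are equivalent.*

1. *$P\in\mathcal U_{\rm strict}$.*
2. *For every $n\ge2$, and in particular for $n=2$, there is a weight vector $\beta$ of length $n$ with $P\in\mathcal U_\beta$.*
3. *$\Gamma(P)<0$.*

**Interpretation.** The proof first shows that it is enough to find one agent $R$ that gains and satisfies $\operatorname{Cov}_P(\log(R/P),\log P)\ge0$. A partner close to $P$ then completes the coalition. The main step is an exchange argument, which moves all the nonconvexity in the search for $R$ onto the rarest outcome. The variable $t$ is the logit of that outcome, and $a,b$ are the multipliers of the convex problem that remains.

## 4 Surprisal Thresholds for Prescribed Weights

Theorem 4 is free to choose the weights. When they are prescribed, the smallest weight determines how surprising the rarest outcome must be.

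**Definition 5 (Surprisal threshold).** For $0<\omega\le\frac12$, let
$$\tau(\omega)=\inf_{t>0}\frac{\omega(1-\omega)\,t\,(1-e^{-t})}{1-\omega+\omega e^{-t}-e^{-\omega t}}.$$

Lemma 16 shows that $1<\tau(\omega)\le2$, that $\tau(\frac12)=2$, and that $\tau(\omega)\to1$ as $\omega\to0$. Write $U$ for the uniform distribution on $\mathcal O$.

**Theorem 6 (Sharp threshold).** *Let $\beta$ be a weight vector and $\omega=\min_i\beta_i$.*

1. *If $P\in\mathcal U_\beta$, then $x_1>\tau(\omega)$.*
2. *For every $\eta>0$ there is a constant $K=K(\beta,\eta)$, independent of $m$, such that*
$$x_1\ge\tau(\omega)+\eta\quad\text{and}\quad\|P-U\|_{\rm TV}\ge K/\sqrt m\qquad\Longrightarrow\qquad P\in\mathcal U_\beta.$$

Let $P^{(N)}$ be obtained from $P$ by dividing every outcome into $N$ equally likely parts. Under this refinement the threshold becomes an exact criterion.

**Corollary 7 (One nat and two nats).** *We have $P^{(N)}\in\mathcal U_\beta$ for all large $N$ if and only if $x_1(P)>\tau(\min_i\beta_i)$. Taking infima over all finite outcome spaces,*
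$$\inf_{P\in\mathcal U_\beta}x_1(P)=\tau(\min_i\beta_i),\qquad \inf_{P\in\mathcal U_{(1/2,1/2)}}x_1(P)=2,\qquad\inf_{P\in\mathcal U_{\rm strict}}x_1(P)=1.$$

In particular, a distribution with $\min_oP(o)\ge e^{-H(P)-1}$ has no strictly unanimous decomposition, and the constant $1$ is optimal. The second hypothesis of Theorem 6(2) cannot be dropped, because the following family has arbitrarily large $x_1$ for every $m$. For $m=2$ it recovers the known binary impossibility.

**Proposition 8 (One rare outcome on a flat background).** *If $x_2=\dots=x_m$, then $P\notin\mathcal U_{\rm strict}$.*

## 5 Unanimity from Small Tilts

We next require the witnesses to be close to their parent. For $x\ne2$, put $y(x)=x^2e^{-x}/|2-x|$. The relevant condition is
$$x_1>2,\quad\text{and either}\quad x_2\ge2\quad\text{or}\quad\sum_{o\ge2}y(x_o)>y(x_1).\tag{L}$$

**Theorem 9 (Local frontier).**

1. *If (L) holds, then $P\in\mathcal U_\beta$ for every $\beta$, with witnesses arbitrarily close to $P$.*
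2. *Suppose that $x_2<2$, and that either $x_1\le2$ or $\sum_{o\ge2}y(x_o)<y(x_1)$. Then some neighborhood of $P$ contains no group of witnesses, for any weights.*

Lee, Kondor and Ngo rule out small tilts along fixed directions $h_i$ when some $\operatorname{Cov}_P(h_i,\log P)$ is nonzero. Our leading directions have zero covariance, so Theorem 9 is consistent with their formal statement. It shows, however, that their broader summary, that near-duplication cannot give strict unanimity, fails in general.

**Corollary 10 (Unanimity is typical).** *If two outcomes have probability less than $1/(e^2m)$, then (L) holds. If $P$ is drawn uniformly from the simplex, then (L) holds with probability at least $1-m\,e^{-(m-2)/e^2}$.*

For example, the single distribution $(0.02,0.02,0.96)$ decomposes for every number of agents and all weights. With two equal weights, one may take the agents proportional to $(0.02e^{\pm\varepsilon},0.02e^{\mp\varepsilon},0.96)$ for small $\varepsilon>0$.

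**Scope of the results.** Theorem 4 has no exceptional cases. For fixed $\beta$ and $m$, Theorems 6 and 9 do not decide membership in $\mathcal U_\beta$ for every $P$. Theorem 9 also leaves the local question open when $x_1=x_2=2$, or when $x_2<2<x_1$ and $\sum_{o\ge2}y(x_o)=y(x_1)$.

## 6 Conclusion

Strict unanimous decomposability is decided by the sign of $\Gamma$, and it never requires more than two subagents. It always requires an outcome more than one nat more surprising than average, while two outcomes more than two nats above average suffice for all weights. Any large vocabulary with a long tail of very rare tokens meets the latter condition. The mere existence of a unanimous decomposition therefore says little about the internal organization of such a model.

## Impact Statement

This work is mathematical and involves no data or deployed systems. It may help researchers judge how much evidence a subagent decomposition provides about a trained model.

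## Appendix A. Related Work

The closest work is Lee, Kondor and Ngo (2025), from which we take the model, the set $\mathcal U_{\rm strict}$ and the use of centered log profiles. We know of no earlier characterization of that set. Logarithmic pooling is classical (Genest and Zidek, 1986), and Neyman and Roughgarden (2021) relate it to the log score through a max-min guarantee for the aggregator. The gap $\Delta_R(P)$ is the derivative of the expected log score of $R$ under $P$ with respect to inverse temperature. A subagent therefore gains exactly when it is underconfident in the sense of temperature scaling (Guo et al., 2017; Mattei and Loureiro, 2026).

Two ideas in the proofs have precedents. First, Lemma 17 is a case of the weighted Jensen inequality for half convex functions of Cîrtoaje and Baiesu (2011), and we include a short proof. Second, it is a familiar principle that separable problems with few constraints are nonconvex in only a few coordinates (Aubin and Ekeland, 1976). Udell and Boyd (2014) study such problems for summands with one inflection point. Proposition 15 proves the more specific fact needed here: despite two constraints, one coordinate suffices, and it is known in advance.

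## Appendix B. Welfare in Logit Coordinates

Let $\psi(z)=ze^z$, so that $\psi'(z)=(1+z)e^z$ and $\psi''(z)=(2+z)e^z$. This function is strictly concave on $(-\infty,-2]$ and strictly convex on $[-2,\infty)$. It decreases from $0$ to $-1/e$ on $(-\infty,-1]$ and increases afterwards, and $\psi'\ge-e^{-2}$. Hence
$$\psi(z')-\psi(z)\le\min\{e^{-2}(z-z'),\ 1/e\}\qquad\text{for }z'\le z.\tag{1}$$

Fix $P$ and put $S=\langle1\rangle=e^{H(P)}$. For a logit vector $v\in\mathbb R^m$ we always write $u=v+x$, so that $\langle u\rangle=\langle v\rangle$. Define
$$T(v)=\sum_o\psi(v_o)-\langle v\rangle,\qquad C(v)=-\langle xu\rangle,\qquad B_x(z)=\psi(z-x)-\psi(-x)-\psi'(-x)z.$$
Adding a constant to $v$ does not change $C(v)$. The *profile* of an agent $R$ is $\log R-\mathbb E_P[\log R]$. Profiles are exactly the vectors with $\langle v\rangle=0$, and the profile of $P$ is $-x$.

**Lemma 11 (Basic identities).** *If $R\propto e^v$, then*
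$$T(v)=C(v)+\sum_oB_{x_o}(u_o),\tag{2}$$
$$\langle e^u\rangle\,\Delta_R(P)=-T(v)+\langle u\rangle\langle e^u-1\rangle/S.\tag{3}$$
*Agents with profiles $v^1,\dots,v^n$ witness $P\in\mathcal U_\beta$ if and only if $\sum_i\beta_iv^i=-x$ and $T(v^i)<0$ for all $i$. In that case $C(v^i)\ge0$ for some $i$, and there are pairwise distinct witnesses arbitrarily close to the given ones.*

*Proof.* We have $\sum_o\psi(-x_o)=-\langle x\rangle=0$ and $\psi'(-x_o)=p_o(1-x_o)$, which gives (2). Since $\sum_oe^{v_o}=\langle e^u\rangle$,
$$\Delta_R(P)=\mathbb E_P[v]-\mathbb E_R[v]=\frac{\langle u\rangle}S-\frac{T(v)+\langle u\rangle}{\langle e^u\rangle},$$
which gives (3). Pooling averages profiles, so the description of witnesses follows from (3). As $C$ is affine, $\sum_i\beta_iC(v^i)=C(-x)=0$.

For distinctness, take a nonzero profile $f$ and distinct numbers $g_i$ with $\sum_i\beta_ig_i=0$. For all small $\varepsilon>0$, the profiles $v^i+\varepsilon g_if$ are distinct witnesses. ∎

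Call $v\in\mathbb R^m$ a *certificate* if
$$\langle v\rangle\ge0,\qquad C(v)\ge0,\qquad T(v)<0.$$

**Lemma 12 (One certificate gives a coalition).** *Statements 1 and 2 of Theorem 4 are each equivalent to the existence of a certificate.*

*Proof.* Statement 2 implies statement 1, which yields a certificate by Lemma 11.

Conversely, let $v$ be a certificate. Then $x\ne0$, because otherwise $T(v)=\sum_ov_o(e^{v_o}-1)\ge0$. Since $\langle e^u-1\rangle\ge\langle u\rangle\ge0$, equation (3) shows that $R\propto e^v$ gains. Its profile $w$ therefore has $T(w)<0$ and $C(w)\ge0$. Subtracting a small positive multiple of $x$ from $w$ gives a profile, again called $w$, with $T(w)<0$ and $C(w)>0$.

Let $w'=-x-\varepsilon(w+x)$. This is a profile, and (2) gives
$$T(w')=-\varepsilon C(w)+O(\varepsilon^2)<0$$
for small $\varepsilon>0$. As $(\varepsilon w+w')/(1+\varepsilon)=-x$, we have two witnesses. For larger $n$, divide one weight among copies of its agent. ∎

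## Appendix C. Properties of Small Tilts

Put $Q(h)=\langle(2-x)h^2\rangle$. By (2),
$$T(-x+u)=-\langle xu\rangle+\tfrac12Q(u)+O(\|u\|^3).\tag{4}$$

**Lemma 13 (A direction of negative curvature).** *If (L) holds, there is $h$ with $\langle h\rangle=\langle xh\rangle=0$ and $Q(h)<0$.*

*Proof.* We first ignore the condition $\langle h\rangle=0$, and set $h_1=-1/(p_1x_1)$.

If $x_2\ge2$, take $h_2=1/(p_2x_2)$ and all other coordinates zero. Then $\langle xh\rangle=0$ and $Q(h)<0$. If $x_2<2$, let $\bar y=\sum_{o\ge2}y(x_o)$ and take $h_o=x_o/((2-x_o)\bar y)$ for $o\ge2$. Then $\langle xh\rangle=0$ and $Q(h)=1/\bar y-1/y(x_1)<0$.

Finally, subtract the constant $c=\langle h\rangle/S$. This preserves $\langle xh\rangle=0$, and $Q(h-c)=Q(h)-2c^2S<0$. ∎

*Proof of Theorem 9.* (1) Take $h$ from Lemma 13. Choose $g_i$ with $\sum_i\beta_ig_i=0$ and $\sum_i\beta_ig_i^2=1$, and set
$$v^i=-x+\varepsilon g_ih+\varepsilon^2\,\frac{(g_i^2-1)\,Q(h)}{2\langle x^2\rangle}\,x.$$
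These are profiles with $\beta$-average $-x$. By (4), $T(v^i)=\frac12\varepsilon^2Q(h)+O(\varepsilon^3)<0$ for every $i$ and all small $\varepsilon>0$.

(2) We claim that $Q$ is positive definite on the subspace $\langle xh\rangle=0$. This is clear if $x_1<2$. Otherwise, a nonzero $h$ in the subspace has a nonzero coordinate other than the first, so
$$Q':=\sum_{o\ge2}p_o(2-x_o)h_o^2>0.$$
This settles the case $x_1=2$. If $x_1>2$, Cauchy–Schwarz gives $(p_1x_1h_1)^2\le\bar yQ'$, and so $Q(h)\ge(1-\bar y/y(x_1))Q'>0$.

By the claim, there are $A,c>0$ with $\frac12Q(u)+A\langle xu\rangle^2\ge c\|u\|^2$ for all $u$. If $v$ is close to $-x$ and $C(v)\ge0$, then (4) gives
$$T(v)\ge C(v)-AC(v)^2+c\|u\|^2-O(\|u\|^3)\ge0.$$
By Lemma 11, every group of witnesses has a member outside this neighborhood. ∎

*Proof of Corollary 10.* Since $H(P)\le\log m$, an outcome with $P(o)<1/(e^2m)$ has $x_o>2$. Two such outcomes give (L).

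Hence, if (L) fails, some $m-1$ coordinates of $P$ are all at least $1/(e^2m)$. For a fixed set of coordinates, this event is a scaled copy of the simplex with relative volume
$$\Big(1-\frac{m-1}{e^2m}\Big)^{m-1}\le e^{-(m-2)/e^2}.$$
A union bound over the $m$ sets finishes the proof. ∎

## Appendix D. Concentrating the Nonconvexity on the Rarest Outcome

### D.1 A Scalar Comparison

For $x>0$, let $k(x)=(1+e^{x-2})/x$. Since $x^2k'(x)=(x-1)e^{x-2}-1$, the function $k$ decreases on $(0,2]$ and increases on $[2,\infty)$. The function $y$ decreases on $(2,\infty)$.

**Lemma 14 (Comparison across the inflection).** *If $1<x<2<x'$ and $y(x)\le y(x')$, then $k(x')\le k(x)$.*

*Proof.* Write $x=2-\delta$ with $0<\delta<1$. Put $\gamma=2\delta+\delta^2/6$ and $X=x+\gamma>2$. We show that $k(X)\le k(x)$ and $y(X)<y(x)$. The second inequality forces $x'<X$, and the first then gives $k(x')\le k(X)\le k(x)$.

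Clearing denominators, $k(X)\le k(x)$ is equivalent to $(e^\gamma-1)/\gamma\le(e^\delta+1)/(2-\delta)$. This follows from the bounds $\log(\sinh z/z)\le z^2/6$ and $\log\cosh z\ge z^2/2-z^4/12$, which give
$$\log\frac{e^\gamma-1}\gamma\le\frac\gamma2+\frac{\gamma^2}{24}=\delta+\frac{\delta^2}4+\frac{\delta^3}{36}+\frac{\delta^4}{864},$$
$$\log\frac{e^\delta+1}{2-\delta}=\frac\delta2+\log\cosh\frac\delta2-\log\Big(1-\frac\delta2\Big)\ge\delta+\frac{\delta^2}4+\frac{\delta^3}{24}+\frac{\delta^4}{96}.$$

For the other inequality,
$$\log\frac{y(x)}{y(X)}=\log\Big(1+\frac\delta6\Big)+\gamma+2\log\Big(1-\frac\delta2\Big)-2\log\Big(1+\frac\delta2+\frac{\delta^2}{12}\Big).$$
The last logarithm has derivative $\frac12-\frac\delta{12}+\frac{\delta^3}{12(12+6\delta+\delta^2)}$, so it is at most $\frac\delta2-\frac{\delta^2}{24}+\frac{\delta^4}{576}$. Also $\log(1+\frac\delta6)\ge\frac\delta6-\frac{\delta^2}{72}$. Therefore
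$$\log\frac{y(x)}{y(X)}\ge\frac\delta6-\frac{\delta^2}{72}-\frac{\delta^4}{288}-2\sum_{r\ge3}\frac{(\delta/2)^r}r\ge\delta\Big(\frac{43}{288}-\Big(2\log2-\frac54\Big)\Big).$$
This is positive, because $43/288>0.149$ and $2\log2-5/4<0.137$. ∎

### D.2 The Exchange Argument

Call a certificate *reduced* if $v_o\ge-2$ for every $o\ge2$.

**Proposition 15 (Reduction to the rarest outcome).** *If a certificate exists, then a reduced certificate exists.*

*Proof.* **Suppose first that (L) holds.** We construct a reduced certificate directly. If $x_2<2$, take $v=-x+\varepsilon h$, with $h$ from Lemma 13 and $\varepsilon>0$ small, and apply (4).

If $x_2>2$, put $u_o=\max\{x_o-2,0\}$ for $o\ge2$. If $x_2=2$, put $u_2=\varepsilon$ and $u_o=0$ for $o\ge3$. In both cases set
$$u_1=-\frac1{p_1x_1}\sum_{o\ge2}p_ox_ou_o<0.$$
Then $v=-x+u$ satisfies $v_o\ge-2$ for $o\ge2$, and
$$C(v)=0,\qquad\langle v\rangle=\sum_{o\ge2}p_ou_o(1-x_o/x_1)\ge0,\qquad T(v)=\sum_oB_{x_o}(u_o).$$
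If $x_2>2$, each term with $u_o\ne0$ is negative, by strict concavity of $\psi$ on $(-\infty,-2]$. If $x_2=2$, the sum is $-c\varepsilon^2+O(\varepsilon^3)$ with $c>0$. Thus $T(v)<0$.

**Suppose now that (L) fails.** Let $v$ be a certificate with $v_j<-2$ for some $j\ge2$. We produce a certificate with $v_j\ge-2$ by changing only coordinates $j$ and $1$. Repeating this for each such $j$ proves the proposition.

If $x_j\le0$, raise $v_j$ to $-2$. Neither $\langle v\rangle$ nor $C$ decreases, and $T$ decreases.

If $x_j>0$, put
$$\rho=\max\Big\{1,\frac{p_jx_j}{p_1x_1}\Big\},\qquad\theta=p_j-\rho p_1.$$
Here $\theta\ge0$, since $\theta=p_j-p_1$ when $\rho=1$ and $\theta=p_j(1-x_j/x_1)$ when $\rho>1$. For $d>0$, raise $v_j$ by $d$ and lower $v_1$ by $\rho d$. This adds $\theta d\ge0$ to $\langle v\rangle$ and $(\rho p_1x_1-p_jx_j)d\ge0$ to $C$. It changes $T$ by
$$D(d)=\psi(v_j+d)+\psi(v_1-\rho d)-\psi(v_j)-\psi(v_1)-\theta d.$$
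We need $d\ge-2-v_j$ with $D(d)\le0$. Either of the following conditions provides one.

*Condition I: $\theta\ge e^{-2}(\rho-1)$.* Take $d=\max\{v_1,-2\}-v_j$. Then
$$\psi(v_j+d)+\psi(v_1-d)\le\psi(v_j)+\psi(v_1).$$
Indeed, if $v_1\ge-2$ the two arguments are swapped. If $v_1<-2$, they are spread apart with the same sum inside the interval where $\psi$ is concave. By (1), $\psi(v_1-\rho d)-\psi(v_1-d)\le e^{-2}(\rho-1)d\le\theta d$. Hence $D(d)\le0$.

*Condition II: $\theta\ge2/(3e)$.* Take $d=-\frac12-v_j>\frac32$, so that $\theta d\ge1/e$. By (1), $\psi(v_1-\rho d)-\psi(v_1)\le1/e$. Hence
$$D(d)\le\psi(-\tfrac12)-\psi(v_j)\le-\tfrac12e^{-1/2}+2e^{-2}<0,$$
where the last step uses $e^{3/2}>4$.

It remains to check that one of the two conditions holds. Condition I holds if $\rho=1$. If $\rho>1$, dividing it by $p_jx_j$ shows that it is equivalent to $k(x_1)\le k(x_j)$. For $\rho>1$ there are four cases.

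- If $x_1\le2$, then Condition I holds because $k$ decreases on $(0,2]$.
- If $x_j\le1$ and $2<x_1\le3$, then $k(x_1)\le k(3)=\frac{1+e}3<\frac{1+e}e=k(1)\le k(x_j)$, which is Condition I.
- If $x_j\le1$ and $x_1>3$, then $\theta=e^{-x_j}(1-x_j/x_1)\ge2/(3e)$, which is Condition II.
- If $x_j>1$ and $x_1>2$, the failure of (L) gives $x_j<2$ and $y(x_j)\le y(x_1)$. Lemma 14 then gives Condition I. ∎

### D.3 Dualizing the Remaining Coordinates

*Proof of Theorem 4.* For $t\in\mathbb R$ and $r\in\mathbb R^2$, let
$$F_t(r)=\inf\{T(v):\ v_1=t,\ \ v_o\ge-2\ \ (o\ge2),\ \ \langle v\rangle\ge r_1,\ \ C(v)\ge r_2\},$$
with $\inf\varnothing=+\infty$. By Lemma 12 and Proposition 15, statements 1 and 2 are equivalent to $\inf_tF_t(0)<0$. We show that this infimum equals $\Gamma(P)$.

On $V_t=\{t\}\times[-2,\infty)^{m-1}$, the function $T$ is continuous and convex, with compact sublevel sets. The constraints are affine, so $F_t$ is proper, convex and lower semicontinuous. Such a function equals its biconjugate (Rockafellar, 1970, Theorem 12.2). Evaluating at $r=0$ gives
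$$F_t(0)=\sup_{a\ge1,\ b\ge0}\ \inf_{v\in V_t}\big\{T(v)-(a-1)\langle v\rangle-bC(v)\big\}.$$
The expression in braces equals
$$b\langle x^2\rangle+\sum_o\big[\psi(v_o)-p_o(a-bx_o)v_o\big].$$
For each $o\ge2$, the minimum of the summand over $v_o\ge-2$ is $-\Lambda(p_o(a-bx_o))$. This is the formula in Definition 3. ∎

## Appendix E. Possible and Impossible Weights

### E.1 A Jensen Inequality Beyond the Convex Region

For $g\in\mathbb R^n$ with $\sum_i\beta_ig_i=0$ and a real number $x$, define
$$J_x(g)=\sum_i\beta_iB_x(g_i)=\sum_i\beta_i\psi(g_i-x)-\psi(-x).$$
If $g\ne0$, then
$$J_x(g)=e^{-x}G(g)\,(\mu(g)-x),\qquad G(g)=\sum_i\beta_ie^{g_i}-1>0,\qquad\mu(g)=\frac{\sum_i\beta_ig_ie^{g_i}}{G(g)}.\tag{5}$$
Let $g^{(t)}$ equal $-(1-\omega)t$ at one index of minimal weight $\omega$, and $\omega t$ elsewhere. Substitution shows that $\mu(g^{(t)})$ is the ratio in Definition 5.

**Lemma 16 (Range of the threshold).** *We have $1<\tau(\omega)\le2$, $\tau(\frac12)=2$, and $\lim_{\omega\to0}\tau(\omega)=1$.*

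*Proof.* The ratio is continuous in $t$, and it exceeds $1$ because $ze^z>e^z-1$ for $z\ne0$. It tends to $2$ as $t\to0$ and to infinity as $t\to\infty$. Hence $1<\tau\le2$.

At $\omega=\frac12$ the ratio is $\frac t2\coth\frac t4\ge2$. For fixed $t$, its limit as $\omega\to0$ is $t(1-e^{-t})/(t-1+e^{-t})$, and this tends to $1$ as $t\to\infty$. ∎

**Lemma 17 (Weighted Jensen inequality).** *If $x\le\tau(\omega)$, then $J_x(g)\ge0$ whenever $\sum_i\beta_ig_i=0$.*

*Proof.* Assume $g\ne0$. Since $x\le2$, the function $B_x$ is convex on $[0,\infty)$, and $B_x(0)=0$. Thus $r(z)=B_x(z)/z$ is nondecreasing for $z>0$. By (5), $J_x(g^{(t)})\ge0$ for all $t>0$. With $z=(1-\omega)t$, this reads
$$B_x(-z)\ge-z\,r\Big(\frac{\omega z}{1-\omega}\Big).$$

Put $M=\sum_{g_i<0}\beta_i|g_i|=\sum_{g_i\ge0}\beta_ig_i$ and $w=\sum_{g_i\ge0}\beta_i\le1-\omega$. Each negative $g_i$ satisfies $\omega|g_i|/(1-\omega)\le M/w$. The negative coordinates therefore contribute at least $-M\,r(M/w)$ to $J_x(g)$. By convexity, the others contribute at least $wB_x(M/w)=M\,r(M/w)$. ∎

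*Proof of Theorem 6(1).* Let $v^i=-x+u^i$ be witnessing profiles. Then $\sum_i\beta_iu^i_o=0$ for every $o$, and
$$0>\sum_i\beta_iT(v^i)=\sum_oJ_{x_o}(u^1_o,\dots,u^n_o).$$
By Lemma 17, some $x_o$ exceeds $\tau(\omega)$. ∎

### E.2 Sharing the Gain from One Rare Outcome

*Proof of Theorem 6(2).* If $x_2>2$, Theorem 9 applies. Assume therefore that $x_o\le2$ for all $o\ge2$, so that $S\ge(m-1)e^{-2}\ge m/15$. Put
$$h_o=\frac{x_o}{2+|x_o|}\quad(o\ge2),\qquad Y=\sum_{o\ge2}p_ox_oh_o=\sum_{o\ge2}p_o(2+|x_o|)h_o^2.$$
Since $\langle x\rangle=0$ and $p_ox_o\le1/e$, we have $Y\le\langle|x|\rangle\le2m/e$. Together with Cauchy–Schwarz, this gives
$$Y\le15S,\qquad\sum_{o\ge2}p_o|h_o|\le\sqrt{SY}.\tag{6}$$

*Distance from uniform makes $Y$ large.* For $x\le2$ we have $|1-e^x|\le13|x|/(2+|x|)$. Hence $|p_o-1|\le13p_o|h_o|$ for $o\ge2$, while $|p_1-1|\le1$. Using $P(o)=p_o/S$ and $|S-m|\le\sum_o|p_o-1|$, we obtain
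$$\|P-U\|_{\rm TV}\le\frac1S\sum_o|p_o-1|\le\frac{1+13\sqrt{SY}}S\le\frac{15+13\sqrt{15Y}}{\sqrt m}.$$
It is thus enough to prove that $P\in\mathcal U_\beta$ when $Y$ exceeds a constant depending only on $\beta$ and $\eta$. All implied constants below depend only on these two parameters.

*A gain at the rarest outcome.* Write $\tau=\tau(\omega)$, and fix $g=g^{(t)}$ with $\mu(g)\le\tau+\eta/2$. Let $\pi=p_1x_1$. As $x_1>1$, we have $p_1\le\pi\le1$. By (5) and $x_1\ge\tau+\eta$,
$$J:=J_{x_1}(g)\le-\kappa\pi,\qquad\kappa=\frac{\eta\,G(g)}{2(\tau+\eta)}>0.$$
Moreover,
$$B_{x_1}(g_i)=p_1g_i(e^{g_i}-1)-\pi(e^{g_i}-1-g_i)=O(\pi),$$
and so $J=O(\pi)$.

*Sharing the gain.* Define $v^i=-x+u^i$ by
$$u^i_1=g_i,\qquad u^i_o=c_ih_o\quad(o\ge2),\qquad c_i=\frac{B_{x_1}(g_i)-\pi g_i-J}Y=O(\pi/Y).$$
Both $g$ and $c$ have $\beta$-average zero, so the agents $P_i\propto e^{v^i}$ pool to $P$. For large $Y$ we have $|c_i|\le1$. Taylor's theorem gives $|B_{x_o}(z)|\le3p_o(2+|x_o|)z^2$ for $|z|\le1$. Since $C(v^i)=-\pi g_i-c_iY$, equation (2) yields
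$$T(v^i)=J+\sum_{o\ge2}B_{x_o}(c_ih_o)\le-\kappa\pi+3c_i^2Y=-\kappa\pi+O(\pi^2/Y).$$
By (6), both $\langle u^i\rangle$ and $\langle e^{u^i}-1\rangle$ are $O(\pi+|c_i|\sqrt{SY})=O(\pi\sqrt{S/Y})$. Equation (3) now gives
$$\langle e^{u^i}\rangle\,\Delta_{P_i}(P)\ge\kappa\pi-O(\pi^2/Y).$$
Since $\pi\le1$, this is positive for every $i$ once $Y$ is large enough. ∎

### E.3 Sharpness

*Proof of Corollary 7.* Refinement adds $\log N$ to every surprisal and to the entropy, so it preserves $x_1$. It also preserves the total variation distance from uniform, which is positive when $x_1>0$. The number of outcomes tends to infinity, so the equivalence follows from Theorem 6.

For $0<q<\frac12$, the distribution $(q,1-q)$ has $x_1=(1-q)\log\frac{1-q}q$, which takes every positive value. Its refinements give the first infimum. The other two follow from Lemma 16. ∎

*Proof of Proposition 8.* Suppose that $P\in\mathcal U_{\rm strict}$. Then $x\ne0$ by Theorem 6(1), so $x_2<0<x_1$. Lemma 11 gives a profile $v$ with $C(v)\ge0$ and $T(v)<0$.

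Replace $v_2,\dots,v_m$ by their mean. This preserves $\langle v\rangle$ and $C(v)$. The profiles that are constant on $\{2,\dots,m\}$ form a line, so the result is $-\lambda x$ for some $\lambda$. Since $C(-\lambda x)=(\lambda-1)\langle x^2\rangle$, we have $\lambda\ge1$.

The mean $-\lambda x_2$ is positive. Lemma 17 with equal weights therefore shows that the averaging did not increase $T$; for $m=2$ nothing was averaged. Hence
$$T(v)\ge T(-\lambda x)=\lambda\sum_o(-x_o)e^{-\lambda x_o}.$$
The last sum increases with $\lambda$ and vanishes at $\lambda=1$. This contradicts $T(v)<0$. ∎
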